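\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\td}{\mathrm{td}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\tc}{\mathrm{tc}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\hc}{\mathrm{hc}}
\newcommand{\pk}{\mathrm{pk}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{The Dependence Cost below the Treedepth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parallel decoder saves steps by drawing several coordinates independently, and pays with the dependence among them. For data that are Markov on a graph, Tsui, Gu and Liu showed that paying nothing can take as many steps as the graph's treedepth. Their theorem leaves open whether a small cost buys a large speed-up. We determine the worst-case number of steps on every graph and at every cost budget, up to logarithmic factors. The answer is a treedepth in which a set of coordinates is first removed $w$ at a time, where $w-1$ is the budget in units of the information of one coordinate. On every graph of bounded degree, a bounded budget saves only a constant factor over exact sampling. The bounds match up to constants at all budgets on grids of any fixed dimension and on bounded-degree graphs that exclude a minor. In particular, a cost of $\delta$ units per coordinate takes $\Theta(\log(1/\delta))$ steps on a sequence, $\Theta(\delta^{-1/2})$ on an image grid and $\Theta(\delta^{-2/3})$ on a video grid. The lower bounds cover randomised, adaptive schedules that know the data law, both on tokens and on continuous fields with a separate noise level for each coordinate.
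\end{abstract}

\section{Introduction}

Sequential decoding is exact and spends a step on every coordinate. Parallel decoding spends fewer steps and loses the dependence within each of them. \citet{tsui2026} compare the two, for tokens and for continuous fields, as paths on a lattice of corruption levels, and charge each path the total correlation it discards. Their main theorem settles the case of zero cost. If the data are Markov on a graph $G$, and coordinates joined by an unresolved path stay dependent, then the shortest zero-cost schedule has $\td(G)$ steps, the treedepth of $G$.

Decoders in use accept some error, and about a schedule with fewer steps the theorem says only that its cost is positive. That cost can be negligible. A mixing binary chain of length $d$ has treedepth about $\log_2 d$, yet any fixed positive error allows $\log_2\log_2 d+O(1)$ steps \citep{wen2026a}. The lower bounds we know of at positive error concern particular families, such as walks, permutations and broadcast trees \citep{wen2026a,wen2026b}. We ask how many steps the graph alone guarantees, for an arbitrary graph and an arbitrary budget.

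The question needs a unit of cost, since stacking independent copies of the data multiplies the cost of a path and leaves the graph unchanged. Our unit is the information that one coordinate shares with the others, which for tokens is at most the logarithm of the vocabulary size (Section~\ref{sec:lattice}). A budget of $w-1$ units pays for revealing any set of coordinates in random order, $w$ per step. The remaining coordinates can then follow an elimination forest for free. We show that this schedule is close to optimal on every graph (Section~\ref{sec:steps}).

The work lies in the lower bound. One law, with bounded information per coordinate, has to charge every short schedule, and its dependence has to travel along the edges of $G$. We find in $G$ a nested family of expanders that accounts for its treedepth, and place linear codes of many dimensions on each. A step that moves quickly through one expander overshoots the dimension of some codes and pays for it. A schedule that moves slowly cannot work on many nested expanders at once (Section~\ref{sec:cost}).

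We make three contributions.
\begin{itemize}\setlength{\itemsep}{1pt}
\item We extend the worst-case treedepth law from zero cost to every budget, with bounds that match up to logarithmic factors on all graphs (Theorem~\ref{thm:steps}).
\item We give the size of the cost below the treedepth. On every bounded-degree graph, one law charges all $T$-step schedules $\Omega(\td(G)/T)-1$ units (Theorem~\ref{thm:cost}).
\item We obtain the whole trade-off between steps and cost, up to constants, on sequences and on grids of every fixed dimension (Corollary~\ref{cor:grids}).
\end{itemize}

Appendix~\ref{app:related} reviews earlier results and credits the tools we borrow.

\section{Adaptive Schedules on the Corruption Lattice}
\label{sec:lattice}

The data $x=(x_i)_{i\in V}$ have law $P$ and one coordinate for each of the $d$ vertices of $G=(V,E)$. The law is Markov on $G$ if $x_A$ and $x_B$ are independent given $x_Z$ whenever $Z$ separates $A$ from $B$. An elimination forest is a rooted forest on $V$ in which every edge of $G$ joins a vertex to one of its ancestors. The treedepth is the least height of such a forest, counted in vertices \citep{nesetril2012}. For $U\subseteq V$, $\td(U)$ is the treedepth of the induced subgraph, and $\td(\emptyset)=0$. Logarithms without a subscript are natural.

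\subsection{Two channels}

Following \citet{tsui2026}, a lattice point gives each coordinate a corruption level. At $\top$ nothing is visible, and at $\bot$ everything is. \emph{Tokens} take values in a finite alphabet and are corrupted by the absorbing channel. The level sets the probability of the mask, and an independent coin decides whether lowering the level reveals a masked token. \emph{Fields} have coordinates in Euclidean spaces and are corrupted by the Gaussian channel. At level $a_i\in[0,\infty)$ coordinate $i$ shows $y_i=x_i+\xi_i(a_i)$, where the $\xi_i$ are independent Brownian motions, and at level $\infty$ it shows nothing.

\begin{definition}[Adaptive schedule]
A $T$-step schedule $\pi$ lowers the levels from $\top$ to $\bot$ in $T$ steps, some of which may be empty. It may choose each lattice point from $P$, the values seen so far and an independent seed. Let $\mathrm{TC}_t$ be the divergence of the joint law of the values updated at step $t$ from the product of its marginals, given the seed and the history. The dependence cost is $\cost(\pi)=\E\sum_t \mathrm{TC}_t$, where the expectation follows the exact joint transitions.
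\end{definition}

For a path fixed in advance this is the cost of \citet{tsui2026}. Let $Q^\pi$ be the law of the finished sample when every step draws from the product of the marginals. As in their Proposition~1, the chain rule and data processing, applied to the path together with its seed, give
\begin{equation}
\KL(P\,\|\,Q^\pi)\le\cost(\pi).
\label{eq:kl}
\end{equation}

\subsection{A unit for the cost}

We say that $P$ has \emph{information at most $h$} if $I(x_i;x_{V\setminus\{i\}})\le h$ for every $i$. Tokens from a vocabulary of size $q$ have information at most $\log q$.

\begin{definition}[Steps at a budget]
For $\varepsilon\ge0$, $T_\varepsilon(G)$ is the least $T$ such that, for every finite $h>0$, every law that is Markov on $G$ with information at most $h$ has a $T$-step schedule of cost at most $\varepsilon h$.
\end{definition}

This defines one number for tokens and one for fields. All our bounds hold for both.

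\section{Schedules with Bounded Dependence Cost}
\label{sec:steps}

For an integer $w\ge1$, we define the \emph{treedepth at width $w$} as
\[
\td_w(G)=\min_{X\subseteq V}\Big(\big\lceil |X|/w\big\rceil+\td(V\setminus X)\Big).
\]
Deleting a vertex lowers the treedepth by at most one, so $\td_1(G)=\td(G)$. Let $\Delta$ be the maximum degree of $G$, and put
\[
\Lambda=1+\min\{\Delta,\log d\}.
\]

\begin{theorem}[Steps at every budget]
\label{thm:steps}
There is a universal constant $C$ such that, for every graph $G$ and every $\varepsilon\ge0$, with $w=1+\lfloor\varepsilon\rfloor$,
\[
\frac{\td_w(G)}{C\,\Lambda\log_2(2w)}\;\le\;T_\varepsilon(G)\;\le\;\td_w(G).
\]
If $G$ excludes a graph $G_0$ as a minor, $\log_2(2w)$ can be replaced by a constant that depends only on $G_0$.
\end{theorem}

The schedule behind the upper bound reveals $X$ in random order, $w$ coordinates per step, and then descends an elimination forest of the rest. It needs only $G$ and $w$. At $\varepsilon=0$ it can take $X=\emptyset$, which gives the schedule of \citet{tsui2026}. The lower bound limits what can be gained in the worst case from knowing the law, reacting to the sampled values and using interior levels. For bounded degree and bounded $\varepsilon$, the theorem reads $T_\varepsilon(G)=\Theta(\td(G))$. For trees and planar graphs of bounded degree, it gives $T_\varepsilon(G)=\Theta(\td_w(G))$ uniformly in $\varepsilon$.

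\section{The Cost below the Treedepth}
\label{sec:cost}

The lower bound of Theorem~\ref{thm:steps} follows from a bound on the cost that adds over disjoint parts of the graph.

\begin{theorem}[Cost of a short schedule]
\label{thm:cost}
There is a universal constant $c_0\in(0,1)$ with the following property. For every graph $G$ and all disjoint nonempty sets $V_1,\dots,V_s\subseteq V$, there is a law $P$, Markov on $G$ with information at most $h$, under which every $T$-step schedule, for every $T\ge1$, satisfies
\[
\cost(\pi)\;\ge\;h\sum_{j=1}^{s}\Big(\frac{c_0\,\td(V_j)}{\Lambda\,T}-1\Big).
\]
For tokens, $h>0$ can be prescribed freely, each coordinate has entropy at most $h$, and the same lower bound holds for $\KL(P\,\|\,Q^\pi)$. For fields, $h$ can be any number that is large enough in terms of $G$, and $P$ is a nondegenerate Gaussian law.
\end{theorem}

For a randomised schedule, $\KL(P\,\|\,Q^\pi)$ can be much smaller than the cost, because averaging over seeds hides errors \citep{wu2026}. Our token laws allow no such escape. For tokens, Theorem~\ref{thm:steps} therefore also holds when the budget applies to the finished sample. The construction has three parts.

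\subsection{Laws from cuts}

A \emph{chain} is a sequence $\emptyset=R_0\subseteq\dots\subseteq R_T=V$ of revealed sets. For a set function $f$ and $R\subseteq R'$, put
\begin{gather*}
\tc_f(R,R')=\sum_{i\in R'\setminus R}\big[f(R\cup\{i\})-f(R)\big]-\big[f(R')-f(R)\big],\\
\cost_T(f)=\min_{\text{chains}}\;\sum_{t=0}^{T-1}\tc_f(R_t,R_{t+1}).
\end{gather*}
When $f(S)=H(x_S)$, $\tc_f$ is the expected total correlation of a step. It is linear in $f$, and nonnegative when $f$ is submodular.

Given capacities $c:E\to[0,\infty)$ and supplies $\sigma:V\to[0,\infty)$, write $c(A,B)$ for the total capacity between disjoint sets $A$ and $B$. The \emph{flow function}
\[
f_{c,\sigma}(S)=\min_{S\subseteq A\subseteq V}\big(c(A,V\setminus A)+\sigma(A)\big)
\]
is the largest flow that the supplies can send to $S$. It is monotone and vanishes on $\emptyset$. It is also submodular, as one sees from the union and the intersection of two minimisers. Let $\mathcal F(G)$ be the closed convex cone generated by the flow functions.

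\begin{lemma}[Flow laws]
\label{lem:laws}
Let $F\in\mathcal F(G)$ satisfy $F(\{i\})\le1/2$ for all $i$. There is a law, Markov on $G$ with information at most $h$, under which every $T$-step schedule, for every $T$, costs at least $h(\cost_T(F)-1/2)$. For tokens, $h>0$ is arbitrary, $H(x_i)\le h$, and the bound holds for $\KL(P\,\|\,Q^\pi)$. For fields, $h$ is any sufficiently large number and the law is a nondegenerate Gaussian.
\end{lemma}

A linear network code has a flow function as its rank function, and the token law is built from its codewords. The Gaussian law concentrates near the same code over the reals. Thresholding the noise levels then turns any path through the interior of the lattice into an average of chains (Appendix~\ref{app:laws}).

\subsection{Clusters that carry the treedepth}

Treedepth can come from one well-connected region, as in a grid, from many nested thin regions, as in a sequence, or from any mixture of the two. One structure covers all of these.

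\begin{definition}[Cluster family]
\label{def:family}
A cluster family consists of a positive probability measure $\mu$ on $V$, capacities $c$ that sum to at most $1$ at each vertex, and a family $\mathcal K$ of nonempty vertex sets, any two of them nested or disjoint, with numbers $\phi_K>0$, such that:
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(a)] for $K\in\mathcal K$, every $i\in K$ has $\mu(i)\le\mu(K)/2$, and every $A\subseteq K$ has
\[
c(A,K\setminus A)\ge\phi_K\min\{\mu(A),\mu(K\setminus A)\};
\]
\item[(b)] if $K'\subsetneq K$ are both in $\mathcal K$, then $\mu(K')\le\mu(K)/2$ and $\phi_{K'}\ge16\phi_K$.
\end{enumerate}
The thickness of $K$ is $k_K=\phi_K\mu(K)$, and the depth of the family is $D=\sum_{K\in\mathcal K}\mu(K)k_K$.
\end{definition}

\begin{lemma}[Deep cluster families]
\label{lem:family}
There is a universal constant $C_1\ge1$ such that every graph has a cluster family with $\td(G)\le C_1\Lambda(1+D)$.
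\end{lemma}

\subsection{One code for every dimension}

On a thick cluster we spread a total supply $m$ in proportion to $\mu$. The rank of a revealed set grows until it reaches $m$, and the step that reaches $m$ pays for its overshoot. Averaging over $m$ leaves no safe place for a wide step, so a cheap schedule spends on the order of $k_K$ steps on $K$. Condition (b) makes these waiting times add up along nested clusters (Appendix~\ref{app:cost}).

\begin{proposition}[Cost of a cluster family]
\label{prop:hard}
If $G$ has a cluster family of depth $D$, there is $F\in\mathcal F(G)$ with $F(\{i\})\le4$ for all $i$ and $\cost_T(F)\ge D/(1024\,T)-1$ for all $T\ge1$.
\end{proposition}

Appendix~\ref{app:steps} derives both theorems from these three statements.

\section{Sequences, Images and Video}
\label{sec:grids}

\begin{corollary}[Grids]
\label{cor:grids}
Let $G$ be the grid $\{1,\dots,n\}^r$, so that $d=n^r$, and let $0\le\varepsilon\le d$. With constants that depend only on $r$,
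\[
T_\varepsilon(G)=\Theta\Big(\log\Big(2+\frac{d}{1+\varepsilon}\Big)\Big)\ \text{ for }r=1,
\qquad
T_\varepsilon(G)=\Theta\Big(\Big(\frac{d}{1+\varepsilon}\Big)^{1-1/r}\Big)\ \text{ for }r\ge2.
\]
\end{corollary}

A budget of $\varepsilon$ units is thus worth as much as cutting the grid into $1+\varepsilon$ independent tiles. Conversely, for $T$ up to a small multiple of the treedepth, the best schedule pays $\Theta(d/T^2)$ units in the worst case on an image grid, and $\Theta(d/T^{3/2})$ on a video grid. Random order guarantees $d/T$ units without any graph. On a bounded-degree graph of treedepth $\Omega(d)$, such as an expander, Theorem~\ref{thm:cost} with $V_1=V$ shows that the graph improves this guarantee by at most a constant factor in the number of steps (Table~\ref{tab:rates}).

\begin{table}[ht]
\centering\small
\caption{Order of the worst-case number of steps, with cost in units of $h$ and $1/d\le\delta\le1/2$. The zero-cost column is the treedepth \citep{tsui2026}. Every entry is both an upper and a lower bound.}
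\label{tab:rates}
\begin{tabular}{lccc}
\toprule
Graph on $d$ coordinates & zero cost & bounded cost & cost $\delta d$\\
\midrule
sequence & $\log d$ & $\log d$ & $\log(1/\delta)$\\
image grid ($r=2$) & $d^{1/2}$ & $d^{1/2}$ & $\delta^{-1/2}$\\
video grid ($r=3$) & $d^{2/3}$ & $d^{2/3}$ & $\delta^{-2/3}$\\
bounded-degree expander & $d$ & $d$ & $\delta^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We asked how many decoding steps a graph guarantees when some dependence may be discarded. Up to logarithmic factors, the answer on every graph is the treedepth at the width that the budget affords. On bounded-degree graphs the treedepth itself remains the right order at any bounded budget, and on grids the dimension sets the rate at which further steps reduce the cost.

The results have limits. They concern the worst case, as they must, since particular laws are much easier. The hard laws use alphabets or vector coordinates that grow with the graph, and for small $h$ the token law is blank with high probability. We prove no lower bound for a fixed vocabulary. For fields we bound the dependence cost and leave the divergence of the finished sample open. Other channels and decoders that remask are not covered. Our constants are far from optimal, and we do not know whether the factors $\Lambda$ and $\log_2(2w)$ are needed.

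\section*{Reproducibility Statement}
The paper has no experiments, and Appendices~\ref{app:laws}--\ref{app:steps} give all proofs. Beyond textbook facts they rely on two published results, each stated where it is used. A partition lemma of \citet{mendel2007} handles large degrees, and the grid theorem of \citet{demaine2008} gives the last sentence of Theorem~\ref{thm:steps}.

\begin{thebibliography}{99}\small\setlength{\itemsep}{1pt}
\bibitem[Ahlswede et~al.(2000)]{ahlswede2000} R.~Ahlswede, N.~Cai, S.-Y.~R. Li and R.~W. Yeung. Network information flow. \emph{IEEE Trans. Inf. Theory} 46, 2000.
\bibitem[Anari et~al.(2024)]{anari2024} N.~Anari, R.~Gao and A.~Rubinstein. Parallel sampling via counting. \emph{STOC}, 2024.
\bibitem[Bansal et~al.(2026)]{bansal2026} V.~Bansal, C.~Cho, S.~Kumar, S.~Sanghavi and P.~Sarkar. Walk fast but be careful: Understanding parallel sampling in masked diffusion. arXiv:2606.22976, 2026.
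\bibitem[Ben-Hamu et~al.(2025)]{benhamu2025} H.~Ben-Hamu, I.~Gat, D.~Severo, N.~Nolte and B.~Karrer. Accelerated sampling from masked diffusion models via entropy bounded unmasking. arXiv preprint, 2025.
\bibitem[Charikar and Chatziafratis(2017)]{charikar2017} M.~Charikar and V.~Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. \emph{SODA}, 2017.
\bibitem[Chekuri and Chuzhoy(2013)]{chekuri2013} C.~Chekuri and J.~Chuzhoy. Large-treewidth graph decompositions and applications. \emph{STOC}, 2013.
\bibitem[Chen et~al.(2025)]{chen2025} S.~Chen, K.~Cong and J.~Li. Optimal inference schedules for masked diffusion models. arXiv preprint, 2025.
\bibitem[Dasgupta(2016)]{dasgupta2016} S.~Dasgupta. A cost function for similarity-based hierarchical clustering. \emph{STOC}, 2016.
\bibitem[Demaine and Hajiaghayi(2008)]{demaine2008} E.~D. Demaine and M.~Hajiaghayi. Linearity of grid minors in treewidth with applications through bidimensionality. \emph{Combinatorica} 28, 2008.
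\bibitem[Fakcharoenphol et~al.(2004)]{frt2004} J.~Fakcharoenphol, S.~Rao and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J. Comput. Syst. Sci.} 69, 2004.
\bibitem[Fomin et~al.(2011)]{fomin2011} F.~V. Fomin, S.~Saurabh and D.~M. Thilikos. Strengthening Erd\H{o}s--P\'osa property for minor-closed graph classes. \emph{J. Graph Theory} 66, 2011.
\bibitem[George(1973)]{george1973} A.~George. Nested dissection of a regular finite element mesh. \emph{SIAM J. Numer. Anal.} 10, 1973.
\bibitem[Kannan et~al.(2004)]{kannan2004} R.~Kannan, S.~Vempala and A.~Vetta. On clusterings: Good, bad and spectral. \emph{J. ACM} 51, 2004.
\bibitem[Koetter and M\'edard(2003)]{koetter2003} R.~Koetter and M.~M\'edard. An algebraic approach to network coding. \emph{IEEE/ACM Trans. Netw.} 11, 2003.
\bibitem[Lavenant and Zanella(2025)]{lavenant2025} H.~Lavenant and G.~Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.
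\bibitem[Li and Cai(2025)]{li2025} G.~Li and C.~Cai. A convergence theory for diffusion language models: An information-theoretic perspective. arXiv preprint, 2025.
\bibitem[Mendel and Naor(2007)]{mendel2007} M.~Mendel and A.~Naor. Ramsey partitions and proximity data structures. \emph{J. Eur. Math. Soc.} 9, 2007. arXiv:cs/0511084.
\bibitem[Ne\v{s}et\v{r}il and Ossona~de Mendez(2012)]{nesetril2012} J.~Ne\v{s}et\v{r}il and P.~Ossona~de Mendez. \emph{Sparsity: Graphs, Structures, and Algorithms}. Springer, 2012.
\bibitem[Robertson and Seymour(1991)]{robertson1991} N.~Robertson and P.~D. Seymour. Graph minors. X. Obstructions to tree-decomposition. \emph{J. Combin. Theory B} 52, 1991.
\bibitem[Seymour and Thomas(1993)]{seymour1993} P.~D. Seymour and R.~Thomas. Graph searching and a min-max theorem for tree-width. \emph{J. Combin. Theory B} 58, 1993.
\bibitem[Sheriff(2026)]{sheriff2026} F.~Sheriff. End-to-end guarantees for masked diffusion models under conditional mixing. arXiv:2610.39444, 2026.
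\bibitem[Tsui et~al.(2026)]{tsui2026} T.~Y. Tsui, J.~Gu and L.~Liu. The lattice of transition laws. arXiv:2610.11216, 2026.
\bibitem[Wen et~al.(2026a)]{wen2026a} C.~Wen, W.~Liang, J.~Lu and Z.~Lin. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505, 2026.
\bibitem[Wen et~al.(2026b)]{wen2026b} C.~Wen, W.~Liang and J.~Lu. The price of not planning: Parallel sampling depth peaks at the reconstruction threshold. arXiv:2611.21285, 2026.
\bibitem[Wu(2026)]{wu2026} T.~Wu. KL before and after mixing: A round-complexity separation in parallel sampling. arXiv:2610.13924, 2026.
\end{thebibliography}

\appendix

\section{Related Work}
\label{app:related}

\subsection{The number of decoding steps}

The error of parallel unmasking is a sum of conditional total correlations \citep{benhamu2025,chen2025}. \citet{tsui2026} carry this identity to the corruption lattice and prove the zero-cost theorem that we extend. Their count is exact for each law that meets their dependence assumption, while ours is a worst-case count at all budgets. Exact bisection of Markov sequences also appears in \citet{bansal2026} and \citet{wen2026a}.

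For random order, \citet{li2025}, \citet{chen2025} and \citet{lavenant2025} prove errors of order $1/T$. Our upper bound joins their argument to the elimination schedule of \citet{tsui2026}; what is new is its near-optimality. Better bounds are available when dependence decays with distance \citep{sheriff2026,wen2026a}, which we do not assume.

The closest lower bounds are those of \citet{wen2026a}. At a fixed error they prove that the Bernoulli walk, which is Markov on a path, takes $\Theta(\log d)$ rounds, and that uniform permutations take $\Theta(d)$. They treat several further families, and \citet{wen2026b} add binary and Gaussian broadcast trees. The latter paper also describes a study of separators in Gaussian lattice fields, which we know only from that description. For their own families these two papers give more than we do, including binary alphabets and bounds on the expected number of rounds. Their lower bounds concern deterministic rules that reveal each coordinate in one move. Theorem~\ref{thm:cost} applies to every graph, to randomised schedules and to interior levels.

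\subsection{Codes and graph decompositions}

Linear codes serve as hard instances in \citet{anari2024} and \citet{chen2025}, where the sampler does not know the code. The idea that a step pays for crossing the dimension of a code comes from the latter work. Our schedules know the law, and our codes must respect a given graph. That network codes attain cut bounds is due to \citet{ahlswede2000}, and we follow the algebraic proof of \citet{koetter2003}.

Appendix~\ref{app:family} uses havens \citep{seymour1993}, the rank function of a tangle \citep{robertson1991}, the clustering objective of \citet{dasgupta2016}, its relaxation by spreading metrics \citep{charikar2017}, the telescoping sum of \citet{frt2004} and decomposition into expanders \citep{kannan2004}. The passage from disjoint subgraphs to a deletion set in Appendix~\ref{app:steps} is the usual recursion for Erd\H{o}s--P\'osa theorems \citep{fomin2011,chekuri2013}.

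\section{Flow Functions on the Lattice}
\label{app:laws}

\begin{proof}[Proof of Lemma~\ref{lem:laws} (Flow laws)]
Flow functions are continuous and positively homogeneous in $(c,\sigma)$. The map $\cost_T$ is continuous, and it vanishes on $\mathcal F(G)$ for $T\ge d$. Hence there are an integer $n_0\ge1$ and a finite sum $f$ of flow functions with positive integer capacities and supplies such that
\begin{equation}
f(\{i\})\le\tfrac23n_0\ \text{ for all }i,
\qquad
\cost_T(f)\ge n_0\big(\cost_T(F)-\tfrac14\big)\ \text{ for all }T.
\label{eq:round}
\end{equation}

\emph{The code.} Consider one summand $f_{c,\sigma}$. Replace each edge $e$ by $c_e$ arcs in each direction, and add $\sigma_i$ source arcs from a new vertex to each $i$. Every arc $b$ carries a symbol $z_b$, owned by its head. Source symbols are free. An arc $b$ with tail $i\in V$ obeys
\[
z_b=\sum_{b'\text{ owned by }i}B_{bb'}z_{b'},
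\]
where the $B_{bb'}$ are indeterminates. All other entries of the square matrix $B$ are zero. Every principal minor of $I-B$ has constant term $1$ and so is nonzero. The solutions are the vectors $(I-B)^{-1}u$ with $u$ supported on the source arcs.

We claim that the symbols owned by $S$, as linear forms in $u$, have rank $f_{c,\sigma}(S)$. Let $S\subseteq A\subseteq V$. The equations of the arcs inside $A$ form an invertible system, which expresses their symbols through those of the $c(A,V\setminus A)+\sigma(A)$ arcs entering $A$. This bounds the rank from above. In the other direction, the max-flow min-cut theorem gives $f_{c,\sigma}(S)$ arc-disjoint paths from the new vertex to $S$. Set $B_{bb'}=1$ when $b$ directly follows $b'$ on one of these paths, and $0$ otherwise. Then $B$ is nilpotent, and the last symbols of the paths equal distinct source symbols. The corresponding minor of $(I-B)^{-1}$ is therefore a nonzero rational function, which proves the claim.

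Choose integer values of the indeterminates at which none of these finitely many minors vanishes, and take the direct sum over the summands of $f$. We obtain an integer matrix $M$, each row of which involves only symbols owned by two adjacent vertices. The projection of $\ker M$ to the symbols owned by $S$ has dimension $f(S)$. This dimension is the nullity of $M$ minus the nullity of the columns owned by $V\setminus S$. It is thus the same over $\mathbb R$ and over $\mathbb F_p$ for all large primes $p$.

\emph{Tokens.} The code is a product over the connected components $\Gamma$ of $G$. With $f_\Gamma(S)=f(S\cap\Gamma)$ we have $f=\sum_\Gamma f_\Gamma$ and $\cost_T(f)=\sum_\Gamma\cost_T(f_\Gamma)$. Take a large prime $p$ and put $\alpha=h/(n_0\log p)\le1$. Switch each component on independently with probability $\alpha$. A component that is on draws a uniform codeword over $\mathbb F_p$, and $x_i$ lists the symbols owned by $i$. In a component that is off, every $x_i$ is a special blank token.

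This law is a product of nonnegative factors on vertices and edges, so it is Markov on $G$. By \eqref{eq:round}, $H(x_i)$ is at most $2h/3$ plus the entropy of a coin of bias $\alpha$. For large $p$ this is at most $h$.

Fix the seed of a schedule, the randomness behind the coins of the absorbing channel, and a point $x$ in the support of $P$. Together they determine a chain $(R_t)$, and the sampler outputs $x$ with probability
\[
\prod_t\ \prod_{i\in R_{t+1}\setminus R_t}P(x_i\mid x_{R_t}).
\]
Suppose the first step that meets $\Gamma$ reveals $s\ge1$ of its coordinates. If $\Gamma$ is off, its factors multiply to $(1-\alpha)^s\le P(x_\Gamma)$. If it is on, they multiply to
\[
\alpha^s\,p^{-f(\Gamma)-\sum_t\tc_{f_\Gamma}(R_t,R_{t+1})}\;\le\;P(x_\Gamma)\,p^{-\cost_T(f_\Gamma)}.
\]
These bounds do not depend on the seed or the coins, so
$Q^\pi(x)\le P(x)\prod_{\Gamma\text{ on}}p^{-\cost_T(f_\Gamma)}$.
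Taking logarithms and expectations under $P$ gives
\[
\KL(P\,\|\,Q^\pi)\ge\alpha\log p\cdot\cost_T(f)=h\,\cost_T(f)/n_0 .
\]
With \eqref{eq:kl} and \eqref{eq:round}, this proves the lemma for tokens.

\emph{Fields.} Define $\tau>1$ by $\frac12\log\tau=h/n_0$. Let the vector of all symbols be centred Gaussian with covariance $\Sigma=(I+\tau M^{\mathsf T}M)^{-1}$, and let $x_i$ list the symbols owned by $i$. The density factorises over vertices and edges, so the law is Markov on $G$. Below, implied constants depend on $M$ and $G$, and not on $\tau$ or the noise levels.

Let $\Pi$ be the orthogonal projection onto $\ker M$. In an eigenbasis of $M^{\mathsf T}M$ one sees that $\Sigma$ lies between two positive constant multiples of $\Pi+\tau^{-1}I$ in the semidefinite order. At a lattice point $a$, put $\omega_i=1/(a_i+\tau^{-1})\in[0,\tau]$. Give each symbol $b$ the weight $\omega_b$ of its owner, and let $\Omega$ be the diagonal matrix of these weights. Let $\Psi(a)$ be the log-determinant of the covariance of $(\sqrt{\omega_i}\,y_i)_{i:\,a_i<\infty}$, with $\Psi(\top)=0$. The comparison above gives
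\[
\Psi(a)=\log\det\big(I+\Omega^{1/2}\Pi\,\Omega^{1/2}\big)+O(1)
=\log\sum_J\det(\Pi_{JJ})\prod_{b\in J}\omega_b+O(1),
\]
where $J$ ranges over all sets of symbols, including the empty set. The minor $\det(\Pi_{JJ})$ is positive when the symbols in $J$ are linearly independent on $\ker M$, and zero otherwise. Up to $O(1)$, $\Psi(a)$ is therefore the largest value of $\sum_{b\in J}\log\omega_b$ over independent sets $J$. The greedy algorithm for matroids evaluates this maximum and yields
\begin{equation}
\Psi(a)=\int_0^{\log\tau}f\big(R^s(a)\big)\,ds+O(1),
\qquad R^s(a)=\{i:\omega_i>e^s\}.
\label{eq:layers}
\end{equation}

Consider a step from $a$ to $a'$ that advances the set $S$. For $U\subseteq S$, let $a^U$ be the point at which only $U$ has advanced. Each old value at a finite level is the new value plus an independent Gaussian increment. Hence the differential entropy of the new values on $U$, given the old state, is $\frac12[\Psi(a^U)-\Psi(a)]+\sum_{i\in U}\gamma_i$, with numbers $\gamma_i$ that do not depend on $U$. These numbers cancel in the total correlation. By \eqref{eq:layers},
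\[
2\,\mathrm{TC}=\sum_{i\in S}\big[\Psi(a^{\{i\}})-\Psi(a)\big]-\big[\Psi(a')-\Psi(a)\big]
=\int_0^{\log\tau}\tc_f\big(R^s(a),R^s(a')\big)\,ds+O(1).
\]
For each $0<s<\log\tau$, the sets $R^s$ along a path from $\top$ to $\bot$ form a chain. Every path of $T\le d$ steps thus costs at least $h\,\cost_T(f)/n_0-O(1)$. For $T>d$ there is nothing to prove.

An adaptive schedule chooses its levels from the seed and the observed values. Given these, the next values have the same conditional law as on the fixed path with the same levels, and the total correlation computed above does not depend on the values. The bound therefore holds on every run of an adaptive schedule.

Finally, apply \eqref{eq:layers} at points whose levels are all $0$ or $\infty$. This gives
\[
I(x_i;x_{V\setminus\{i\}})=\frac{h}{n_0}\big[f(\{i\})+f(V\setminus\{i\})-f(V)\big]+O(1)\le\tfrac23h+O(1).
\]
For large $h$, the slack in \eqref{eq:round} absorbs both $O(1)$ terms.
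\end{proof}

\section{From Treedepth to Clusters}
\label{app:family}

We choose the measure, then the capacities, and then the clusters.

\subsection{The measure}

Fix a linear order on $V$. For $v\in W\subseteq V$, let $\anc_W(v)$ consist of all $u$ that come first in some connected subset of $W$ containing $u$ and $v$. These are the ancestors of $v$, itself included, in the forest obtained by repeatedly deleting the first vertex of each component. For $v\in K\subseteq W$ we have $\anc_K(v)\subseteq\anc_W(v)\cap K$. The average depth of a probability measure $\mu$ is
\[
\ad(\mu)=\min_{\text{orders}}\ \sum_v\mu(v)\,|\anc_V(v)|.
\]

\begin{lemma}[Average depth]
\label{lem:measure}
Some positive probability measure $\mu$ satisfies $\td(G)\le105\,\ad(\mu)$.
\end{lemma}

\begin{proof}
By the minimax theorem, some random order has $\E|\anc_V(v)|\le\max_\mu\ad(\mu)$ for all $v$. For nonempty $W$, put $a(W)=\max_{v\in W}\E|\anc_W(v)|$. We prove $\td(W)\le104\,a(W)$ by induction on $|W|$. The lemma follows by taking $W=V$ and perturbing a maximising $\mu$.

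If $W$ is disconnected, apply the hypothesis to its components. Assume it is connected, write $a=a(W)$, and work in the graph induced on $W$. A \emph{$t$-pair} consists of a nonempty set $U\subseteq W$ and a $t$-element set $Y\subseteq W$, the latter depending on the random order, such that
\[
\Pr[Y\subseteq\anc_W(v)]\ge3/4\quad\text{for all }v\in U.
\]
The set $W$ and its first vertex form a $1$-pair. It therefore suffices to show that every $t$-pair satisfies
\begin{equation}
\td(U)\le104a-8t.
\label{eq:pair}
\end{equation}
There are no pairs with $t>|W|$, and we use downward induction on $t$.

Define the probability measure $\nu(u)=\Pr[u\in Y]/t$. Let $K\subseteq U$ have $\nu(K)\le1/2$, so that $K\ne W$. Every $v\in K$ satisfies
\[
\E|\anc_W(v)\setminus K|\ge\E|Y\setminus K|-t/4\ge t/4.
\]
The induction on $|W|$ then gives
\begin{equation}
\td(K)\le104a-26t.
\label{eq:light}
\end{equation}
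This also holds for empty $K$, because $a\ge3t/4$. If deleting at most $18t$ vertices from $W$ leaves no component of $\nu$-measure above $1/2$, then \eqref{eq:light} implies \eqref{eq:pair}.

Otherwise every $Z\subseteq W$ with $|Z|\le18t$ leaves a unique component $\beta(Z)$ of measure above $1/2$, and $\beta(Z)$ shrinks as $Z$ grows. For $j=0,\dots,2t-1$, let $y_{j+1}$ be the first vertex of $\beta(\{y_1,\dots,y_j\})$. Put
\[
Y'=\{y_1,\dots,y_{2t}\},\qquad U'=\{v:\Pr[v\in\beta(Y')]\ge3/4\}.
\]
Every $v\in\beta(Y')$ has $Y'\subseteq\anc_W(v)$. So $(U',Y')$ is a $2t$-pair, provided $U'$ is nonempty.

Let $N(B)$ be the set of vertices outside $B$ with a neighbour in $B$. Its size is a submodular function of $B$. For $A\subseteq W$ define
\[
r(A)=\min\Big(\{9t\}\cup\big\{|N(B)|:B\subseteq W\setminus A,\ \nu(B)>1/2\big\}\Big).
\]
This function is monotone, with $r(\emptyset)=0$. We check that it is submodular on a pair $A_1,A_2$. If either value is $9t$, monotonicity suffices. Otherwise take minimisers $B_1,B_2$. The connected set $\beta(N(B_1)\cup N(B_2))$ meets each $B_j$, since both sets have measure above $1/2$, and it avoids $N(B_j)$. It thus lies in $B_1\cap B_2$. Hence $B_1\cap B_2$ is a candidate for $A_1\cup A_2$ and $B_1\cup B_2$ is a candidate for $A_1\cap A_2$, which gives the inequality.

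The random set $A=W\setminus\beta(Y')$ has $r(A)\le2t$ and contains each vertex of $W\setminus U'$ with probability above $1/4$. List the vertices of $W\setminus U'$ in a fixed order, and let $z_v\ge0$ be the increase of $r$ when $v$ joins its predecessors. Submodularity gives $r(A)\ge\sum_{v\in A\setminus U'}z_v$. Taking expectations, $r(W\setminus U')=\sum_vz_v\le8t$.

There is therefore a set $B\subseteq U'$ with $\nu(B)>1/2$ and $|N(B)|\le8t$. In particular $U'$ is nonempty. Deleting $N(B)$ from $U$ leaves a subset of $U'$ and a set of measure below $1/2$, with no edge between them. By the hypothesis for $2t$ and \eqref{eq:light},
\[
\td(U)\le8t+\max\{104a-16t,\;104a-26t\}=104a-8t.\qedhere
\]
\end{proof}

\subsection{The capacities}

A \emph{hierarchy} $\mathcal H$ is a family of vertex sets that contains $V$ and whose members are pairwise nested or disjoint. For $u\ne v$, let $\mathcal H(u,v)$ be its smallest member containing both. Put
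\[
\hc(c,\mu)=\min_{\mathcal H}\ \sum_{uv\in E}c_{uv}\,\mu\big(\mathcal H(u,v)\big).
\]
Call capacities \emph{admissible} if they sum to at most $1$ at each vertex.

\begin{lemma}[Edge capacities]
\label{lem:capacity}
For every positive probability measure $\mu$, there are admissible capacities $c$ with $\ad(\mu)\le1+768\,\Lambda\,\hc(c,\mu)$.
\end{lemma}

\begin{proof}
Suppose a hierarchy $\mathcal H$ and numbers $z_v\ge0$ satisfy $\max\{z_u,z_v\}\ge\mu(\mathcal H(u,v))$ on every edge. We first show that
\begin{equation}
\ad(\mu)\le1+\sum_vz_v.
\label{eq:cover}
\end{equation}
Order the vertices by decreasing $z$. The average depth of this order is $\sum_u\mu(C_u)$, where $C_u$ is the component of $u$ among $u$ and the later vertices. The terms with $C_u=\{u\}$ contribute at most $1$. In any other $C_u$, each edge lies in a member of $\mathcal H$ of measure at most $z_u$. The maximal members of measure at most $z_u$ are disjoint and $C_u$ is connected, so one of them contains $C_u$. Thus $\mu(C_u)\le z_u$, which proves \eqref{eq:cover}.

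If $\Lambda=1+\Delta$, take $c_e=1/\Lambda$, an optimal $\mathcal H$, and $z_v=\sum_{u:\,uv\in E}\mu(\mathcal H(u,v))$. Then $\sum_vz_v=2\Lambda\,\hc(c,\mu)$ and we are done.

Now let $\Lambda=1+\log d$, and let $c$ maximise $\hc(\cdot,\mu)$ among admissible capacities. By the minimax theorem there is a random hierarchy such that $\rho(u,v)=\E\,\mu(\mathcal H(u,v))$ satisfies $\sum_{uv\in E}c'_{uv}\rho(u,v)\le\hc(c,\mu)$ for all admissible $c'$. Linear programming duality gives numbers $y_v\ge0$ with
\[
y_u+y_v\ge\rho(u,v)\ \text{ on every edge},\qquad\sum_vy_v\le\hc(c,\mu).
\]
With $\rho(v,v)=0$, the function $\rho$ is an average of ultrametrics, and hence a metric of diameter at most $1$.

A set $B$ with at least two points and diameter at most $r$ has $\mu(B)\le3r$. To see this, fix $v\in B$ and let $B'=B\setminus\{v\}$. In any hierarchy the sets $\mathcal H(u,v)$, $u\in B'$, are nested, so
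\[
\sum_{u\in B'}\mu(u)\,\mu(\mathcal H(u,v))\ge\mu(B')^2/2.
\]
Taking expectations gives $\mu(B')\le2r$. Also $\mu(v)\le\rho(u,v)\le r$ for $u\in B'$.

We use Lemma~3.1 of \citet{mendel2007}. It states that, for every $r>0$, a finite metric space has a random partition into sets of diameter at most $r$ with the following property. For every point $v$ and $0<s\le r/8$, the closed ball $B(v,s)$ lies within one part with probability at least $(|B(v,r/8)|/|B(v,r)|)^{16s/r}$. The ball is therefore cut with probability at most
\[
\frac{16s}{r}\log\frac{|B(v,r)|}{|B(v,r/8)|}.
\]
Draw such a partition at each scale $r_j=8^{-j}$, $j\ge1$. Let $\mathcal H'$ consist of $V$ and, for every $j$, the parts of the common refinement of the first $j$ partitions. Set
\[
z_v=24\sum_{j\ge1}r_j\,\mathbf 1\big[\text{partition $j$ cuts }B(v,2y_v)\big].
\]
Take an edge $uv$ with $y_v\ge y_u$, so that $u\in B(v,2y_v)$. If partition $j$ is the first to separate $u$ from $v$, then $\mathcal H'(u,v)$ has diameter at most $8r_j$ and measure at most $24r_j\le z_v$. Hence \eqref{eq:cover} applies.

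Write $s=2y_v$. The logarithms telescope over the scales $r_j\ge8s$, and the scales $r_j<8s$ sum to at most $10s$. So $\E z_v\le24(16s\log d+10s)\le768\Lambda y_v$; when $s=0$, simply $z_v=0$. Taking expectations in \eqref{eq:cover} finishes the proof.
\end{proof}

\subsection{The clusters}

\begin{proof}[Proof of Lemma~\ref{lem:family} (Deep cluster families)]
Take $\mu$ and $c$ from Lemmas~\ref{lem:measure} and~\ref{lem:capacity}. Start from $\mathcal P_{-1}=\{V\}$. In round $j=0,1,\dots$, obtain $\mathcal P_j$ from $\mathcal P_{j-1}$ by applying the following moves to parts $K$ with $|K|\ge2$ until neither applies:
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(i)] split off a vertex $v$ with $\mu(v)>\mu(K)/2$;
\item[(ii)] split $K$ into $A$ and $B$ with $c(A,B)<16^j\min\{\mu(A),\mu(B)\}$.
\end{enumerate}
Since $\mu$ is positive, all parts are eventually singletons. The sets that appear form a hierarchy, whose objective is the sum of $c(A,B)\mu(A\cup B)$ over all splits.

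A move (i) contributes at most $2\mu(v)$, so these moves contribute at most $2$ in total. A move (ii) contributes at most $16^j\cdot2\mu(A)\mu(B)$. Different moves separate different pairs of vertices, so the moves (ii) of round $j$ inside $K\in\mathcal P_{j-1}$ contribute at most $16^j\mu(K)^2$. Call $(j,K)$ a \emph{node} if $j\ge0$, $K\in\mathcal P_j$ and $|K|\ge2$, and give it weight $16^j\mu(K)^2$. If $D^*$ is the total weight of the nodes, we have shown that $\hc(c,\mu)\le3+16D^*$.

Discard the node $(j,K)$ if $K$ contains a part $K'\in\mathcal P_{j+1}$ with $\mu(K')>\mu(K)/2$. Since move (i) does not apply to $K$, this $K'$ is not a singleton. So $(j+1,K')$ is a node, with at least four times the weight of $(j,K)$. Following such children leads from each discarded node to a kept one, and a kept node has only one ancestor in each round. The kept nodes thus have total weight at least $3D^*/4$.

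Let $\mathcal K$ consist of the sets of the kept nodes $(j,K)$, with $\phi_K=16^j$. Every part of a later round inside a kept $K$ has measure at most $\mu(K)/2$. Hence no set is kept twice, and condition (b) holds. Condition (a) holds because neither move applies at the end of a round. The depth $D$ is the kept weight, so $\hc(c,\mu)\le3+22D$ and
\[
\td(G)\le105\big(1+768\,\Lambda\,(3+22D)\big).\qedhere
\]
\end{proof}

\section{The Cost of a Cluster Family}
\label{app:cost}

Fix a cluster family. Call a cluster $K$ \emph{thick} if $k_K\ge256$, and \emph{thin} otherwise.

\subsection{Progress through one cluster}

Let $K$ be thick. Write $k=k_K$, $\mu_K=\mu/\mu(K)$ and $\partial_KA=c(A,K\setminus A)$. Condition (a) becomes
\begin{equation}
\partial_KA\ge k\min\{\mu_K(A),1-\mu_K(A)\}\qquad(A\subseteq K).
\label{eq:expand}
\end{equation}
For $0\le m\le k/4$, define
\begin{align*}
f_m(S)&=\min\big\{\partial_KA+m\mu_K(A):S\cap K\subseteq A\subseteq K\big\},\\
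g_m(S)&=\min\Big(\{k/4\}\cup\big\{\partial_KA+m\mu_K(A):S\cap K\subseteq A\subseteq K,\ \mu_K(A)\le1/2\big\}\Big).
\end{align*}
The first is a flow function whose capacities and supplies vanish outside $K$. Hence
\[
F_K=\frac4k\int_0^{k/4}f_m\,dm
\]
belongs to $\mathcal F(G)$.

For fixed $R$, the function $m\mapsto g_m(R)-m$ is continuous and piecewise linear, with slopes at most $-1/2$. It is nonnegative at $0$ and nonpositive at $k/4$. We call its unique zero the \emph{progress} $\lambda_K(R)$. Progress is monotone in $R$, with $\lambda_K(\emptyset)=0$ and $\lambda_K(V)=k/4$.

\begin{lemma}[The price of progress]
\label{lem:progress}
We have $F_K(\{i\})\le2$ for all $i$, and for $R\subseteq R'$,
\[
\tc_{F_K}(R,R')\ge\frac1k\big(\lambda_K(R')-\lambda_K(R)-4\big)_+^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:expand}, a set with $\mu_K(A)>1/2$ has $\partial_KA+m\mu_K(A)\ge m$, with equality at $A=K$. Therefore $f_m=\min\{g_m,m\}$.

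The function $g_m$ is monotone and vanishes on $\emptyset$. It is also submodular. If one of two sets has value $k/4$, monotonicity gives the inequality. Otherwise \eqref{eq:expand} shows that both minimisers have $\mu_K$-measure below $1/4$. Their union and intersection are then candidates, and submodularity of the cut applies.

For $i\in K$, condition (a) gives $\mu_K(i)\le1/2$ and $k\mu_K(i)\le\partial_K\{i\}\le1$. So $g_m(\{i\})\le2$. For $i\notin K$ the value is $0$. This proves the first claim.

Now let $\lambda_K(R)+4\le m\le\lambda_K(R')$. The bound on the slopes gives $g_m(R)\le m-2$, and so $g_m(R\cup\{i\})\le m$ for every $i$. Thus $f_m$ agrees with $g_m$ on $R$ and on each $R\cup\{i\}$, while $f_m(R')=m$. By submodularity of $g_m$,
\[
\tc_{f_m}(R,R')\ge\big[g_m(R')-g_m(R)\big]-\big[m-g_m(R)\big]=g_m(R')-m\ge\frac{\lambda_K(R')-m}{2}.
\]
For all other $m$, $\tc_{f_m}(R,R')\ge0$. Integrating over $m$ gives the second claim.
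\end{proof}

\subsection{Progress through nested clusters}

A thick cluster $K$ is \emph{active} at $R$ if $k_K/16\le\lambda_K(R)\le k_K/8$.

\begin{lemma}[Few clusters are active]
\label{lem:active}
For every $R\subseteq V$, the measures $\mu(K)$ of the clusters active at $R$ sum to at most $2$.
\end{lemma}

\begin{proof}
Let $K$ be active. At $m=\lambda_K(R)$ we have $g_m(R)=m\le k_K/8$, so some set $A$ attains $g_m(R)$. It contains $R\cap K$ and has $\partial_KA\le k_K/8$. By \eqref{eq:expand}, $\mu(A)\le\mu(K)/8$.

Consider the maximal active clusters $K'\subsetneq K$, which are pairwise disjoint. Those with $\mu(A\cap K')>\mu(K')/2$ have total measure at most $2\mu(A)\le\mu(K)/4$. For each of the others, $A'=A\cap K'$ is a candidate in the minimum that defines the progress of $K'$. Using (b), and then \eqref{eq:expand} in $K'$,
\[
\phi_K\mu(K')\le\frac{k_{K'}}{16}\le\lambda_{K'}(R)\le\partial_{K'}A'+k_{K'}\mu_{K'}(A')\le2\,\partial_{K'}A'.
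\]
The cuts $\partial_{K'}A'$ count disjoint sets of edges, all of which are counted in $\partial_KA$. These clusters therefore have total measure at most $2\partial_KA/\phi_K\le\mu(K)/4$.

So the maximal active clusters strictly inside $K$ have at most half its measure. The outermost active clusters have total measure at most $1$, and the geometric series sums to at most $2$.
\end{proof}

\subsection{Summing over the family}

\begin{proof}[Proof of Proposition~\ref{prop:hard} (Cost of a cluster family)]
For a thin cluster, let $F_K(S)$ be $1$ if $S$ meets $K$, and $0$ otherwise. By (a), $K$ is connected. So $F_K$ is the flow function with unit capacities on the edges inside $K$ and a unit supply at one vertex of $K$. Put
\[
F=\sum_{K\in\mathcal K}\mu(K)F_K .
\]
By (b), the measures of the clusters containing a given vertex sum to at most $2$. Hence $F(\{i\})\le4$.

Fix a chain $(R_t)$ of $T$ steps. Say that $K$ \emph{pays} if $\sum_t\tc_{F_K}(R_t,R_{t+1})\ge k_K/(1024T)$. We bound the depth carried by the clusters that do not pay.

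Let $K$ be thick, with $k=k_K$, and let $n_K$ be the number of times $t$ at which it is active at $R_t$. It is inactive at $R_0$ and $R_T$, so $n_K+1\le T$. Its progress goes from below $k/16$ to above $k/8$ in $n_K+1$ consecutive steps. If $n_K+1\le k/128$, then Lemma~\ref{lem:progress} and the Cauchy--Schwarz inequality show that these steps cost at least
\[
\frac{\big(k/16-4(n_K+1)\big)^2}{k\,(n_K+1)}\ge\frac{k}{1024\,T}.
\]
A thick cluster that does not pay thus has $n_K>k/128-1\ge k/256$. Lemma~\ref{lem:active} gives $\sum_K\mu(K)n_K\le2T$. So these clusters contribute at most $512T$ to $D$.

Let $K$ be thin. If the first step that meets $K$ reveals $s$ of its vertices, the chain costs $s-1$ under $F_K$. So $K$ pays unless $s=1$. Fix a step, and consider the thin clusters that it meets first, and in exactly one vertex. The maximal ones are disjoint. Those inside one maximal cluster share that vertex and so are nested. By (b), all of them together have measures summing to at most $2$. Over $T$ steps, the thin clusters that do not pay contribute at most $256\cdot2T$ to $D$.

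Every $\tc_{F_K}$ is nonnegative, so the cost of the chain under $F$ is at least
\[
\sum_{K\text{ pays}}\frac{\mu(K)k_K}{1024\,T}\ge\frac{D-1024\,T}{1024\,T}.\qedhere
\]
\end{proof}

\section{The Step Counts}
\label{app:steps}

\subsection{The cost of a short schedule}

\begin{proof}[Proof of Theorem~\ref{thm:cost} (Cost of a short schedule)]
Apply Lemma~\ref{lem:family} and Proposition~\ref{prop:hard} to the graph induced on $V_j$, whose value of $\Lambda$ is at most that of $G$. Divide the resulting function by $8$ and call it $F_j$. With $c_0=1/(8192\,C_1)$,
\[
F_j(\{i\})\le\frac12,\qquad
\cost_T(F_j)\ge\frac{\td(V_j)/(C_1\Lambda)-1}{8192\,T}-\frac18\ge\frac{c_0\,\td(V_j)}{\Lambda T}-\frac14 .
\]
Extending capacities and supplies by zero shows that $F(S)=\sum_jF_j(S\cap V_j)$ lies in $\mathcal F(G)$. The sets $V_j$ are disjoint, so $F(\{i\})\le1/2$. A chain on $V$ restricts to a chain on each $V_j$, so $\cost_T(F)\ge\sum_j\cost_T(F_j)$. Lemma~\ref{lem:laws} now gives the theorem, since $s/4+1/2\le s$ for $s\ge1$.
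\end{proof}

\subsection{Steps at every budget}

We use two standard facts about treedepth: it does not increase on taking minors, and it is at least $\tw+1$, where $\tw$ is the treewidth \citep{nesetril2012}. We also use the following form of the separator property of tree decompositions.

\begin{lemma}[Balanced separators]
\label{lem:separator}
Let $\psi\ge0$ be a set function with $\psi(A\cup B)\ge\psi(A)+\psi(B)$ for disjoint $A,B$. Every nonempty $U\subseteq V$ contains a set $Z$ of size at most $\tw(U)+1$ such that each component of $U\setminus Z$ has $\psi$-value at most $\psi(U)/2$.
\end{lemma}

\begin{proof}
Take an optimal tree decomposition of $U$. If no bag works, let each node point along the tree towards a component of value above $\psi(U)/2$ that its bag leaves. Some two adjacent nodes then point at each other. Their components are disjoint, which contradicts superadditivity.
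\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps} (Steps at every budget)]
\emph{Upper bound.} Let $X$ attain $\td_w(G)$, and list it in uniformly random order $i_1,i_2,\dots$. Put $u_k=\E\,I(x_{i_k};x_{i_1},\dots,x_{i_{k-1}})$, where the expectation is over the order. By symmetry and monotonicity of mutual information, $0=u_1\le u_2\le\dots\le h$. Reveal $X$ in consecutive blocks of size $w$, the last possibly smaller. By the chain rule and symmetry, the block of positions $a+1,\dots,b$ has expected cost
\[
\sum_{k=a+1}^{b}(u_k-u_{a+1})\le(w-1)(u_b-u_{a+1}).
\]
These terms sum to at most $(w-1)h\le\varepsilon h$. Then reveal an optimal elimination forest of $V\setminus X$, one depth per step. Vertices of equal depth lie in different components of the unrevealed graph, so these steps cost nothing.

\emph{Lower bound.} Let $T=T_\varepsilon(G)\ge1$ and $L=\lceil2\Lambda T/c_0\rceil$. For $U\subseteq V$, let $\pk(U)$ be the largest value of $\sum_j\td(V_j)/L$ over families of disjoint sets $V_j\subseteq U$ with $\td(V_j)\ge L$. The function $\pk$ is superadditive. It is $0$ when $\td(U)<L$, and otherwise at least $\td(U)/L\ge1$. When $\td(V_j)\ge L$, the $j$th term in Theorem~\ref{thm:cost} is at least $2\td(V_j)/L-1\ge\td(V_j)/L$. The definition of $T$ therefore gives
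\begin{equation}
\pk(V)\le\varepsilon<w.
\label{eq:packing}
\end{equation}

We build a set $X$ recursively, starting from the piece $V$. From a piece $U$ with $\pk(U)>0$, move to $X$ the separator of Lemma~\ref{lem:separator} for $\psi=\pk$. Its size is at most $\tw(U)+1\le\td(U)\le L\,\pk(U)$. Continue with the remaining components as pieces. At the end $\td(V\setminus X)\le L-1$.

The value of $\pk$ at least halves from a piece to its children. The pieces with $2^j\le\pk(U)<2^{j+1}$ are thus disjoint, and by \eqref{eq:packing} their values sum to less than $w$. At most $\log_2(2w)$ indices $j\ge0$ occur. Hence $|X|\le Lw\log_2(2w)$, and
\[
\td_w(G)\le2L\log_2(2w)\le\frac{6}{c_0}\,\Lambda T\log_2(2w).
\]

\emph{Excluded minors.} \citet{demaine2008} prove that for every $G_0$ there is a constant $C_0$ such that every $G_0$-minor-free graph of treewidth at least $C_0g$ has the $g\times g$ grid as a minor. For a piece $U$ with $\pk(U)\ge1$, take $g=L(\lfloor\sqrt{\pk(U)}\rfloor+1)$. A $g\times g$ grid minor would contain more than $\pk(U)$ disjoint $L\times L$ grid minors, each of treedepth at least $L$. This contradicts the definition of $\pk(U)$. So $\tw(U)<2C_0L\sqrt{\pk(U)}$.

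A piece with index $j$ therefore adds $O(L\,2^{-j/2}\pk(U))$ vertices to $X$. Summing over the pieces and over $j$ gives $|X|=O(Lw)$ and $\td_w(G)=O(L)$, with constants that depend only on $G_0$.
\end{proof}

\subsection{Grids}

\begin{proof}[Proof of Corollary~\ref{cor:grids} (Grids)]
Constants here depend only on $r$. Let $t(s)$ be the treedepth of $\{1,\dots,s\}^r$. For $r=1$, $t(s)=\lceil\log_2(s+1)\rceil$ \citep{nesetril2012}. For $r\ge2$ we recall why $t(s)=\Theta(s^{r-1})$. Deleting the $r$ middle hyperplanes, as in \citet{george1973}, gives $t(s)\le rs^{r-1}+t(\lfloor s/2\rfloor)$, and so $t(s)\le2rs^{r-1}$. Conversely, Lemma~\ref{lem:separator} gives a set $Z$ of at most $t(s)$ vertices that leaves components of size at most $s^r/2$. Route each ordered pair of vertices by correcting one axis at a time. At least $s^{2r}/2$ routes meet $Z$, and each vertex lies on at most $rs^{r+1}$ routes. So $t(s)\ge s^{r-1}/(2r)$.

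Put $w=1+\lfloor\varepsilon\rfloor$ and $s=\lceil(d/w)^{1/r}\rceil$. It remains to show that $T_\varepsilon(G)=\Theta(t(s))$.

Let $X$ consist of the vertices with some entry divisible by $s$. Then $|X|\le rd/s\le rws^{r-1}$, and each remaining component fits in a cube of side $s$. By Theorem~\ref{thm:steps}, $T_\varepsilon(G)\le rs^{r-1}+t(s)=O(t(s))$.

For the lower bound, let $m=\lceil w^{1/r}\rceil$ and $s'=\lfloor n/m\rfloor$, so that $s\le2(s'+1)$. If $s'=0$, then $t(s)=O(1)$ and $T_\varepsilon(G)\ge1$ suffices. Otherwise the grid contains $m^r\ge w$ disjoint cubes of side $s'\ge s/4$. By \eqref{eq:packing}, their treedepth is below $L$. Since $\Lambda\le1+2r$, we have $L=O(T_\varepsilon(G))$, and so $t(s)=O(t(s'))=O(T_\varepsilon(G))$.
\end{proof}

\end{document}
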